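# A Direct Convergence Proof for the Incremental Grammar Inference Algorithm *IID*

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for *IID*, the algorithm of Parekh, Nichitiu, and Honavar that learns a regular language from labeled examples and membership queries. The theorem says that the learner holds the minimum state DFA of the target once its stored strings reach every live state. Our proof identifies the state of the learner's automaton after an arbitrary input and then counts states. It needs no simulation of Angluin's *ID* procedure, no appeal to her theorem, and no argument that the learner's tests separate all states. The same reasoning bounds the number of updates and queries. An example shows that a second claim made for *IID*, consistency with all past examples, is false, and we prove a corrected version.

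**Keywords:** grammar inference, finite state automata, membership queries, incremental learning, live-complete sets.

## 1 Introduction

Regular grammar inference asks for a deterministic finite automaton (DFA) that accepts an unknown regular language. The *ID* procedure [Angluin, 1981] finds the smallest such DFA by membership queries, provided that it is given strings leading to all live states of the target. *IID* [Parekh, Nichitiu & Honavar, 1997] collects these strings from a stream of examples instead. The main theorem of that report is that *IID* is correct as soon as the collection is complete.

The original proof matches a run of *IID* step by step with a run of *ID*, and then invokes Angluin's theorem. Later proofs for variants of *IID* keep this plan [Sindhu & Meinke, 2012; Sindhu, 2020]. The correctness of *ID*, in turn, is usually explained by showing that its tests come to distinguish every two states of the target.

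Both stages can be omitted. The learner describes a string by the set of tests that it passes, and this description makes sense for all strings, including those never queried. We show that the learner's automaton computes the description of its input. It therefore accepts the target language, and it is minimal because there are no more descriptions than target states. Section 5 relates this argument to earlier ones, of which [van Heerdt, Sammartino & Silva, 2017] is the closest.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $Pr(\alpha)$ for the set of prefixes of $\alpha$, including $\lambda$ and $\alpha$, and $\oplus$ for symmetric difference.

Fix a regular language $L\subseteq\Sigma^*$. A DFA for $L$ is *canonical* if it has the fewest possible states. Let $A=(Q,\delta,\Sigma,q_0,F)$ be such a DFA, and let $N=|Q|$. All states of $A$ are reachable. For a string $w$, put

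$$L_w=\{\gamma\in\Sigma^* \mid w\gamma\in L\}.$$

This is the language accepted from the state $\delta^*(q_0,w)$, so there are at most $N$ different sets $L_w$. That state is *live* if $L_w\neq\emptyset$. A set $P$ of strings is *live-complete* if every live state is reached by a member of $P$.

We adjoin a symbol $d_0$, with the conventions $d_0b=d_0$ for $b\in\Sigma$ and $L_{d_0}=\emptyset$, and we write $P'=P\cup\{d_0\}$. Thus, when $P$ is live-complete, every string $w$ satisfies $L_w=L_\alpha$ for some $\alpha\in P'$.

Given a finite set $V$ of strings, called *tests*, the *row* of any $w\in\Sigma^*\cup\{d_0\}$ is

$$E(w)=V\cap L_w .$$

Since $E(wb)=\{v\in V\mid bv\in L_w\}$, the set $L_w$ determines both $E(w)$ and $E(wb)$.

## 3 The *IID* Algorithm

The learner keeps a finite set $P_k$ of strings and a set $V$ of tests. It tabulates the rows of $T_k=P_k\cup P_k\Sigma$, filling in new entries by membership queries whenever $T_k$ or $V$ grows. Below, $E$ always refers to the current $V$, and $M_t$ denotes the model $M$ held after $t$ examples.

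**Algorithm**

**Input:** A stream of examples labeled according to $L$, and access to membership queries for $L$.

**Output:** The successive models $M_t$.

1. Let $M$ be the one-state DFA that rejects everything.
2. Read examples until a positive one, $\alpha$, arrives. Set $k=0$, $P_0=Pr(\alpha)$, and $V=\{\lambda\}$.
3. **While** some $\alpha,\beta\in P_k'$ and $b\in\Sigma$ have $E(\alpha)=E(\beta)$ and $E(\alpha b)\ne E(\beta b)$, choose any $\gamma\in E(\alpha b)\oplus E(\beta b)$ and add $b\gamma$ to $V$.
4. Replace $M$ by the following automaton.
   - Its states are the rows of the strings in $T_k$.
   - It starts in $E(\lambda)$, and a state accepts if it contains $\lambda$.
   - The state $\emptyset$, if present, loops on every letter.
   - For $\alpha\in P_k$ with $E(\alpha)\neq\emptyset$, and $b\in\Sigma$, set $\delta_M(E(\alpha),b)=E(\alpha b)$.
5. Read examples until $M$ misclassifies one, say $\alpha$. Set $P_{k+1}=P_k\cup Pr(\alpha)$, increase $k$ by one, and **go to** step 3.

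*ID* is a single execution of steps 3 and 4, starting from $V=\{\lambda\}$ and a given live-complete set containing $\lambda$.

Two details need comment. First, the pseudocode of the 1997 report has $P_k$ in place of $P'_k$ in step 3. Its worked example does use $d_0$, since the test $b$ in its Table 2 can arise only from the pair $\lambda,d_0$. We follow the example, as do Sindhu and Meinke [2012]. This reading is necessary: without $d_0$, the target $\{a\}$ and the live-complete set $\{\lambda,a\}$ would yield a model that accepts nothing.

Second, an intermediate model may lack some transitions [Sindhu & Meinke, 2012]. We say that it rejects a string on which it gets stuck. Theorem 1 does not depend on this convention.

## 4 A Direct Analysis of *IID*

### 4.1 Example

Take $\Sigma=\{a\}$ and $L=\{\lambda,a,a^5\}$, so that $N=7$. Table 1 records the following run.

- The example $(\lambda,+)$ gives $P_0=\{\lambda\}$. The model $M_1$ accepts every string.
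- The example $(a^5,+)$ agrees with $M_1$ and is discarded, so $M_2=M_1$.
- The example $(a^2,-)$ gives $P_1=\{\lambda,a,a^2\}$. Step 3 adds the test $a$, and $M_3$ accepts exactly $\{\lambda,a\}$.
- A second occurrence of $(a^5,+)$ gives the live-complete set $P_2=Pr(a^5)$. Step 3 adds $a^2,a^3,a^4$ in turn, and $M_4$ is canonical.

| | $M_1$ | $M_3$ | $M_4$ |
|---|---|---|---|
| $V$ | $\{\lambda\}$ | $\{\lambda,a\}$ | $\{\lambda,a,a^2,a^3,a^4\}$ |
| $E(\lambda)$ | $\{\lambda\}$ | $\{\lambda,a\}$ | $\{\lambda,a\}$ |
| $E(a)$ | $\{\lambda\}$ | $\{\lambda\}$ | $\{\lambda,a^4\}$ |
| $E(a^2)$ | | $\emptyset$ | $\{a^3\}$ |
| $E(a^3)$ | | $\emptyset$ | $\{a^2\}$ |
| $E(a^4)$ | | | $\{a\}$ |
| $E(a^5)$ | | | $\{\lambda\}$ |
| $E(a^6)$ | | | $\emptyset$ |

Table 1: The tabulated rows at each execution of step 4.

Observe that $M_3$ rejects the earlier positive example $a^5$. This refutes Theorem 2 of the 1997 report, which asserts consistency with every observed example. Moreover, had $a^5$ never recurred, the learner would have kept $M_3$ forever. Presenting each string once therefore does not ensure that $P_k$ becomes live-complete.

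### 4.2 Correctness Proof

**Theorem 1:**
Every execution of step 3 terminates. If $P_k$ contains a live-complete set, then step 4 builds a canonical DFA for $L$, and *IID* never changes it afterwards. This holds for every order of the examples and all choices made in step 3.

**Proof:**
A pass through step 3 gives $\alpha$ and $\beta$ different rows, since $b\gamma$ enters exactly one of them. Rows that already differed still differ. As $P'_k$ is finite, the loop stops.

At that point, members of $P'_k$ with equal rows have equal successor rows. So step 4 is unambiguous, and whenever $\alpha\in P'_k$ and $E(\alpha)$ is a state of $M$,

$$\delta_M(E(\alpha),b)=E(\alpha b). \tag{1}$$

This includes the loops at $\emptyset$, because $E(\alpha)=\emptyset=E(d_0)$ forces $E(\alpha b)=E(d_0b)=\emptyset$.

Now let $P_k$ contain a live-complete set. We claim that *on reading any string $w$, the automaton $M$ reaches the state $E(w)$*. This is true for $w=\lambda$. If it is true for $w$, choose $\alpha\in P_k'$ with $L_\alpha=L_w$. Then, for every letter $b$,

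$$\delta_M(E(w),b)=\delta_M(E(\alpha),b)=E(\alpha b)=E(wb), \tag{2}$$

so it is true for $wb$.

Every state of $M$ has the form $E(w)=V\cap L_w$ with $w\in\Sigma^*$. Hence $M$ has at most $N$ states, and by (2) none of its transitions is missing. It accepts $w$ exactly when $\lambda\in E(w)$, that is, when $w\in L$. Thus $M$ is a canonical DFA for $L$, and no later example can cause an update. $\square$

The isomorphism with $A$ can be read off as well. The map $\delta^*(q_0,w)\mapsto E(w)$ is onto and preserves the start state, acceptance, and transitions. Both automata have $N$ states, so it is a bijection.

This completes the main theorem. The next statement, which is not needed for it, describes what holds without live-completeness.

**Theorem 2:**

(a) Each model built in step 4 classifies all of $T_k$ correctly. In particular, it agrees with every example that has caused an update so far.

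(b) Step 4 is executed at most $N$ times.

(c) If every string occurs infinitely often in the stream, the final model accepts $L$. It is canonical once any missing transitions are directed to the rejecting sink $\emptyset$, which is added if needed.

**Proof:**
Call $w$ *covered* if $L_w=L_\alpha$ for some $\alpha\in P'_k$. The induction step (2) uses live-completeness only to know that $w$ is covered. So whenever all proper prefixes of $w$ are covered, $M$ reaches $E(w)$ on $w$ and classifies $w$ correctly.

(a) Since $P_k$ is closed under prefixes, it contains every proper prefix of a string in $T_k$.

(b) A misclassified example has an uncovered prefix, and step 5 puts that prefix into $P_{k+1}$. By induction, the family $\{L_\alpha\mid\alpha\in P_k\}$ has at least $k+1$ members. It has at most $N$.

(c) If $L=\emptyset$, the initial model is canonical and is never replaced. Otherwise, by (b), step 4 builds a last model $M$. Every string is later checked against $M$, so $M$ accepts $L$. Suppose that the transition from $E(\beta)$ on $b$ is missing, where $\beta\in T_k$. Since $M$ reaches $E(\beta)$ on $\beta$, it rejects all strings beginning with $\beta b$, and so $E(\beta b)=\emptyset$. The sink is therefore the row of a string too. The completed automaton thus has at most $N$ states, and it still accepts $L$. $\square$

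### 4.3 Complexity Analysis

Let $P_l$ be the last set constructed. The number of distinct rows on $P'_k$ starts at two and never decreases. It rises with each pass through step 3, and it cannot exceed $N+1$. So the whole run makes at most $N-1$ passes, and $|V|\le N$.

Prefix closure gives $T_l=\{\lambda\}\cup P_l\Sigma$. Each table entry costs one membership query, so the number of queries and the number of entries are both at most

$$N\,(|\Sigma|\cdot|P_l|+1).$$

Each test is one letter longer than an earlier test or is $\lambda$, so every queried string is shorter than $|P_l|+N$.

By Theorem 2(b), the loop condition is evaluated fewer than $2N$ times in all. One evaluation takes $\mathcal O(|\Sigma|\cdot|P_l|^2)$ comparisons of rows. Apart from running the current model once on each example, the total time is therefore polynomial in $N$, $|\Sigma|$, and $|P_l|$. This recovers the bounds of the original report.

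## 5 Discussion

The convergence of *IID* comes down to equation (2) and a count of states. The proof uses the exit condition of step 3 and the fact that $\lambda\in V$, but nothing about how the strings and tests were acquired. It therefore proves the correctness of *ID* as well.

Parekh, Nichitiu, and Honavar [1997] show by induction that *ID* can choose the same tests as *IID*, and leave correctness to Angluin's theorem. Sindhu and Meinke [2012] introduce a variant, *IDS*, partly to obtain a simpler proof. Their argument also simulates *ID*, using a re-indexing function and invariants for two nested loops, and it again ends with Angluin's theorem. Sindhu [2020] follows the same plan for families of automata. Our description of that theorem [Angluin, 1981, Theorem 3] follows these authors.

The closest argument is the categorical correctness proof for *ID* by van Heerdt, Sammartino, and Silva [2017, Theorem 17(1)], which also depends only on the final table. Using a factorization system, they establish closedness and construct a homomorphism from the target to the model. They then use observability of the target to prove it injective, deduce that the tests separate all states, and conclude that it is an isomorphism. Equation (2) is the concrete form of their homomorphism property, and we do not claim that property as new. The simplification is that, for DFAs, the proof can stop there. Equation (2) supplies both the existence of the transitions and the accepted language, and the definition of $N$ gives minimality. Separation of states becomes a consequence of the theorem. Their longer argument has the advantage of covering other kinds of automata.

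The individual ingredients are classical. The sets $L_w$ come from Myhill–Nerode theory [Nerode, 1958], and termination is by partition refinement as in [Moore, 1956]. In her analysis of $L^*$, Angluin [1987] proves by induction that each string *in the table* leads to its own row, and she bounds the number of distinct rows by the size of the target. We run that induction over all strings. For closed and consistent tables, the observation behind Theorem 2(a) and (b) appears in [van Heerdt, Sammartino & Silva, 2017, Proposition 18 and Corollary 19]. We have proved it without closedness, which *IID* does not maintain.

Finally, Section 4.1 shows the cost of discarding examples. A learner that needs consistency with its whole history can store that history and resubmit any misclassified example after each update. By Theorem 2(b), it still makes at most $N$ updates.
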